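# Retiming Hidden Semi-Markov Processes: Cycle Invariants and the Rigidity of Causal Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one finite unifilar hidden semi-Markov process can be turned into another by stationary timing errors that leave the symbol sequence intact. For exponentially bounded dwell-time densities, the answer is read off the generator's cycles. A causal delay with finite mean preserves the entire distribution of each cycle's duration, provided the input's dwell times have bounded mean residual life. For bounded dwell times, these distributions are complete invariants. Errors that may depend on the future preserve far less. Finite errors suffice exactly when the cycle means and the average dwell-time variance agree. Errors with finite mean suffice exactly when the cycle means, the cycle variances, and the average third cumulant agree, and they can then be given exponential tails. Such errors can lower the entropy rate without bound and, for nonperiodic symbol sequences, create arbitrarily many hidden states.

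## I. Introduction

In 1956, Burke showed that a stationary queue with Poisson arrivals and exponential service releases a Poisson stream [1]. Every event is delayed, yet the process is unchanged. Berman and Westcott later showed, for a large class of lossless queues, that a renewal input can yield a renewal output only if the two have the same interval distribution [2]. In 2017, Marzen and Crutchfield studied a much richer family, the unifilar hidden semi-Markov processes, and calculated their causal states, statistical complexity $C_\mu$, and entropy rate $h_\mu$ [3].

Those calculations take event times at face value. In practice, a spike is seen after a conduction delay, a conformational change after a detector responds, and a message after it leaves a buffer. The symbols arrive in the right order at the wrong times, and the errors may depend on the process itself. If the record is again a unifilar hidden semi-Markov process, which of its features must belong to the source?

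Related questions have been studied without hidden states. Komlós, Major, and Tusnády coupled a random walk with exponential moments to Brownian motion with error $O(\log n)$ [4]. Bártfai showed that an error $o(\log n)$ cannot disguise the step distribution [5]. At a single large time, the third cumulant governs the transport distance from a nonlattice sum to the Gaussian [6]. Stationary transport of point processes is developed in Refs. [7, 8], and Ref. [9] gives conditions under which it preserves asymptotic variance. The idea that a moment condition on a code creates new invariants comes from finitary isomorphism theory [10, 11].

Here, we show that the invariants of timing error live on the generator's cycles and that causality changes them drastically. We assume throughout that the dwell-time densities are exponentially bounded. For causal delays, we extend Berman and Westcott's conclusion to hidden states and to every mechanism with finite mean delay, assuming that the input has bounded mean residual life. For unrestricted errors, we find complete invariants both for finite errors and for errors with finite mean. Each cycle's mean duration survives the former, and its variance also survives the latter. Of the third cumulants, only one average survives.

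We first define retimings and cycle times. We then treat causal and acausal retimings in turn, and close with the consequences for randomness and structure.

## II. Hidden Semi-Markov Processes and Their Retimings

A *unifilar hidden semi-Markov model* has finitely many hidden states [3]. In state $g$ it emits symbol $x$ with probability $T_g^{(x)}$, holds it for a time drawn from the density $\phi_g$, and moves to state $\epsilon(g,x)$. We call the resulting process a uHSMP.

Event $n\in\mathbb Z$ has state $G_n$, symbol $X_n$, and duration $\tau_n$. It begins at time $t_n$, with $t_0=0$, and the sequence of events is stationary in $n$. As in Ref. [3], $G_n$ is a function of the earlier symbols. So, given the whole symbol sequence $X$, the durations are independent with densities $\phi_{G_n}$.

All models below have an irreducible state chain and satisfy:
$$\phi_g(t)\le Ce^{-ct}. \tag{1}$$
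The positive constants $c$ and $C$ may change from line to line. We take event boundaries to be visible and never use the convention that successive symbols differ. Renewal processes are therefore the one-state case.

A *retiming* of an input uHSMP into an output uHSMP is a stationary sequence $(X_n,\tau_n,\tilde\tau_n,L_n)$ in which $(X,\tau)$ has the input's law, $(X,\tilde\tau)$ has the output's law, and:
$$\tilde\tau_n=\tau_n+L_{n+1}-L_n. \tag{2}$$
That is, event $n$ is reported at time $\tilde t_n=t_n+L_n$. The *error* $L_n$ is finite. It may have either sign and may depend on the whole trajectory and on additional randomness.

The two processes must have the same symbol law. Both hidden states are functions of the past symbols, so their pair is again the state of an irreducible unifilar model. We therefore assume that input and output share their states and transitions and differ only in the densities $\phi_g$ and $\tilde\phi_g$.

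Let $a_g$, $v_g$, and $\kappa_g$ be the mean, variance, and third cumulant of $\phi_g$. Tildes mark output quantities, and $\Delta f=\tilde f-f$. For a function $f$ of the state, write $\langle f\rangle=\mathbb E f(G_0)$.

A *cycle* $\gamma=(g_0,\ldots,g_\ell=g_0)$ is a closed state path of positive probability. Its *cycle time* has density:
$$\phi_\gamma=\phi_{g_0}*\cdots*\phi_{g_{\ell-1}}$$
and moment generating function $M_\gamma(\lambda)$. Its mean and variance are the *cycle mean* and *cycle variance*. Every cycle decomposes into simple ones, so each condition below need only be checked on finitely many cycles.

We use one standard decomposition repeatedly. If $P$ is the state-transition matrix, then $f-\langle f\rangle=Pb-b$ for some function $b$. Hence:
$$f(G_k)-\langle f\rangle=b(G_{k+1})-b(G_k)+d_k, \tag{3}$$
where $d_k=Pb(G_k)-b(G_{k+1})$ is a bounded, stationary, ergodic martingale difference sequence.

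Call $f$ *null* if it sums to zero around every cycle. This holds exactly when $\langle f\rangle=0$ and $d_0=0$ almost surely. One direction is immediate from Eq. (3). For the other, removing cycles from a path shows that a null function has bounded partial sums. In this language, the cycle means agree when $\Delta a$ is null, and the cycle variances agree when $\Delta v$ is null.

## III. Causal Retiming

Let $\mathcal F_t$, for $t\ge0$, be the joint history up to time $t$. It records which events have begun, their symbols, which have been reported, and when. In particular, $X_k$ and $G_{k+1}$ are known at time $t_k$.

Reference [3] shows that the present state, symbol, and elapsed dwell time determine the law of the input's future. We call a retiming *causal* if $L_n\ge0$ and this remains true given $\mathcal F_T$, for every finite stopping time $T\ge0$. Any device that reports events using only the input so far and its own independent noise is causal.

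The first result shows that time can be moved around a cycle.

**Proposition 1.** *Suppose $\tilde\phi_\gamma=\phi_\gamma$ for every cycle. Then there is a retiming in which $-L_n$, given $G_n$, is distributed as a sum of finitely many independent dwell times from the two models. If all dwell times are bounded, there is a causal retiming with bounded error.*

**Proof.** Fix a state $o$ and, for each $g$, a path from $o$ to $g$. Let $\alpha_g$ and $\tilde\alpha_g$ be the laws of the time needed to reach $g$ along it. Let $\nu_g$ be the convolution of $\alpha_g$ with all the $\tilde\alpha_h$ for $h\ne g$.

Consider a transition $g\to g'$. One can reach $g'$ by its own path or by way of $g$. Close both routes into cycles with the same return path to $o$. Both cycle times have the same law in the two models. Dividing their Laplace transforms, which are positive, gives:
$$\nu_g*\phi_g=\tilde\phi_g*\nu_{g'}. \tag{4}$$

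Draw $W_0$ from $\nu_{G_0}$. When input event $n$ ends, draw $(\tilde\tau_n,W_{n+1})$ from the product of $\tilde\phi_{G_n}$ and $\nu_{G_{n+1}}$, conditioned on:
$$\tilde\tau_n+W_{n+1}=W_n+\tau_n.$$
Now condition on $X$ and argue as in Burke's theorem. Suppose $W_n$ has law $\nu_{G_n}$ and is independent of $\tilde\tau_0,\ldots,\tilde\tau_{n-1}$. Then $W_n+\tau_n$ is independent of those durations too. By Eq. (4), $(\tilde\tau_n,W_{n+1})$ has the unconditioned product law and is independent of them. By induction, the output has the required law.

The chain $(G_n,W_n)$ is stationary, so the construction extends to $\mathbb Z$. The errors $L_n=-W_n$ satisfy Eq. (2). For bounded dwell times, add a constant to make $L_n\ge0$. Since $W_n$ is available at time $t_n$, the retiming is then causal. ∎

Theorem 1 shows that a causal device with finite mean delay can do no more. We say that the input has *bounded mean residual life* if:
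$$\mathbb E[\tau_0-t\mid \tau_0>t,\ G_0=g]\le C \tag{5}$$
whenever the conditioning event has positive probability. Bounded, gamma, and phase-type dwell times all qualify.

**Theorem 1.** *Suppose that one uHSMP is causally retimed into another.*

*(a) For every cycle and all small $\lambda>0$, $\tilde M_\gamma(\lambda)\ge M_\gamma(\lambda)$.*

*(b) If $\mathbb E L_0<\infty$ and the input satisfies Eq. (5), then $\tilde\phi_\gamma=\phi_\gamma$ for every cycle.*

*In particular, for bounded dwell times, a causal retiming with finite mean delay exists if and only if all cycle-time distributions agree.*

**Proof.** Define the next input event at time $\tilde t_n$, the backlog, and the residual dwell time by:
$$k(n)=\min\{k:t_k>\tilde t_n\},\qquad Q_n=k(n)-n\ge1,\qquad R_n=t_{k(n)}-\tilde t_n.$$
The sequences $Q_n$ and $R_n$ are stationary. For $n\ge0$, $k(n)$ is a stopping time of the filtration $(\mathcal F_{t_k})_{k\ge0}$.

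*Part (a).* Choose $q$ and $g$ so that $\Omega=\{k(0)=q,\ G_{q+1}=g\}$ has positive probability. This event belongs to $\mathcal F_{t_q}$. Let $E_r$ be the event that the state sequence, from index $q+1$, follows a fixed path from $g$ to $\gamma$ and then makes $r$ turns around $\gamma$. Let $N$ be the index at which it finishes.

On $\Omega$ we have $\tilde t_N-\tilde t_0\ge t_N-t_q$. Causality at time $t_q$ therefore gives:
$$\mathbb E\big[e^{\lambda(\tilde t_N-\tilde t_0)};E_r\big]\ge \Pr(\Omega)\Pr(E_r)\,M_\gamma(\lambda)^r.$$
The left side is at most $C\Pr(E_r)\tilde M_\gamma(\lambda)^r$, since only a fixed number of its events lie outside the $r$ turns. Taking $r$th roots and letting $r\to\infty$ proves (a).

*Part (b).* Let $\mathcal O_n$ be the output's own past, generated by $(X_k,\tilde\tau_k)$ for $k<n$. The main step is to show that no such past can reveal a large backlog:
$$\mathbb E[Q_n\mid\mathcal O_n]\le C\quad\text{almost surely}. \tag{6}$$

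First, $Q_0$ is integrable. Let $a_{\min}=\min_g a_g$, and let $k^*$ be the last $k\ge0$ with $t_k\le ka_{\min}/2$. It has an exponential tail by Chernoff's bound. Since $t_{Q_0-1}\le L_0$:
$$Q_0-1\le\max(k^*,\,2L_0/a_{\min}).$$
Next, causality and Eq. (5) give $\mathbb E[R_0\mid\mathcal F_{\tilde t_0}]\le C$. Also, Eq. (2) gives $\langle\tilde a\rangle=\langle a\rangle=:\bar a$.

Thus $U_n=\bar aQ_n-R_n$ is stationary and integrable. From the definitions:
$$U_N-U_0=\sum_{k=0}^{N-1}(\tilde\tau_k-\bar a)-\sum_{k=k(0)}^{k(N)-1}(\tau_k-\bar a). \tag{7}$$
Given $\mathcal O_0$, the first sum has mean bounded uniformly in $N$, by Eq. (3) with $f=\tilde a$.

For the second sum, use Eq. (3) with $f=a$. Up to bounded boundary terms, it is the sum of $\tau_k-a_{G_k}+d_{k+1}$ over the same range. By causality these are martingale differences for $(\mathcal F_{t_k})$, with bounded conditional absolute means. Moreover, $k(N)$ is integrable and $\mathcal O_0\subset\mathcal F_{\tilde t_0}\subset\mathcal F_{t_{k(0)}}$. Optional stopping shows that this sum also has uniformly bounded mean given $\mathcal O_0$. Averaging Eq. (7) over $N$ yields:
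$$\mathbb E[U_0\mid\mathcal O_0]\le C+\mathbb E\Big[\frac1m\sum_{N=1}^mU_N\,\Big|\,\mathcal O_0\Big].$$

The average converges in $L^1$ to a shift-invariant variable. That variable's conditional mean given the entire output is also shift-invariant. It is therefore constant, because the output is ergodic. So $\mathbb E[U_0\mid\mathcal O_0]\le C+\mathbb E U_0$. Together with the bound on $R_0$ and stationarity, this proves Eq. (6).

By Markov's inequality, there is an integer $q$ such that $\Pr(Q_N\le q\mid\mathcal O_N)\ge1/2$ almost surely. When $Q_N\le q$, we have $\tilde t_N-\tilde t_0\le t_{N+q}$. Now let $E_r$ be the event that $G_0,\ldots,G_N$ makes exactly $r$ turns around $\gamma$. Both $E_r$ and $\tilde t_N-\tilde t_0$ are determined by $\mathcal O_N$. Hence, for small $\lambda>0$:
$$\tfrac12\Pr(E_r)\tilde M_\gamma(\lambda)^r\le\mathbb E\big[e^{\lambda t_{N+q}};E_r\big]\le C\Pr(E_r)M_\gamma(\lambda)^r.$$
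So $\tilde M_\gamma\le M_\gamma$. With part (a), the two functions agree on an interval, and the distributions coincide. The last assertion follows from Proposition 1. ∎

With one state, Theorem 1(b) says that a causal system with finite mean delay cannot turn a renewal process satisfying Eqs. (1) and (5) into a different one satisfying Eq. (1). This is the conclusion of Ref. [2], with no model of the queue and no higher moments of its size.

## IV. Acausal Retiming

Errors that depend on the future, as they may after offline processing of a record, are far more flexible. We construct them with the dyadic scheme of Ref. [4], applied conditionally on the symbols. The task is to make the discrepancies summable over all scales.

Fix $X$ and let $\xi_k=\tau_k-a_{G_k}$. For a block $I$ of $m$ consecutive indices, let $S_I$, $V_I$, and $K_I$ be the sums of $\xi_k$, $v_{G_k}$, and $\kappa_{G_k}$ over $I$. Let $p_I$ be the density of $S_I$. Bernstein's inequality gives:
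$$\Pr(|S_I|>y\mid X)\le2e^{-cy^2/m},\qquad 0\le y\le m. \tag{8}$$
We also need a uniform form of Daniels' saddlepoint approximation [12]. See Ref. [13] for a related use of it in dyadic couplings.

**Proposition 2.** *There is a $c_0\in(0,1]$ such that the following holds for all large $m$, uniformly in $X$. Everywhere, $p_I\le C/\sqrt m$. For $|s|\le c_0m$:*
$$p_I(s)=\exp\big(-H_I(s)+O(1/m)\big),$$
*where $H_I$ is smooth, $H_I(0)=\frac12\log(2\pi V_I)$, $c/m\le H_I''\le C/m$, and:*
$$H_I'(s)=\frac{s}{V_I}-\frac{K_I(s^2-V_I)}{2V_I^3}+O\Big(\frac{|s|}{m^2}+\frac{|s|^3}{m^3}\Big). \tag{9}$$

**Proof.** Let $\Lambda(\theta)=\log\mathbb E[e^{\theta S_I}\mid X]$ on a small fixed interval around zero. There $\Lambda''\asymp m$, and the third and fourth derivatives are $O(m)$.

By Eq. (1), the tilted densities proportional to $e^{\theta t}\phi_g(t)$ are uniformly bounded, have uniformly exponential tails, and form a compact set in $L^1$. Their characteristic functions are thus uniformly bounded in $L^2$. In modulus, they are at most $e^{-cu^2}$ near $u=0$ and at most $1-c$ elsewhere. Fourier inversion at $\theta=0$ gives $p_I\le C/\sqrt m$.

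For $|s|\le c_0m$, choose $\theta$ with $\Lambda'(\theta)=s$. Then:
$$p_I(s)\,e^{\theta s-\Lambda(\theta)}=\frac1{2\pi}\int \mathbb E\big[e^{(\theta+iu)S_I}\mid X\big]e^{-\Lambda(\theta)-ius}\,du.$$
The range $|u|>m^{-2/5}$ contributes less than any power of $1/m$. On the rest, the integrand is:
$$e^{-\Lambda''u^2/2}\big(1-i\Lambda'''u^3/6+O(mu^4+m^2u^6)\big).$$
The odd term integrates to zero. This gives the stated form of $p_I$, with:
$$H_I(s)=\theta s-\Lambda(\theta)+\tfrac12\log\big(2\pi\Lambda''(\theta)\big).$$
Differentiation gives $H_I'=\theta+\Lambda'''/(2(\Lambda'')^2)$ and $H_I''=1/\Lambda''+O(m^{-2})$. Equation (9) follows on inserting $\theta=s/V_I-K_Is^2/(2V_I^3)+O(|s|^3/m^3)$. ∎

One consequence is a bound on the Hellinger distance $\eta_I=\|\sqrt{p_I}-\sqrt{\tilde p_I}\|_2$. For $|s|\le m^{3/5}$, integrating Eq. (9) shows that $p_I$ differs from the centered Gaussian density of variance $V_I$ by a factor $1+O\big(m^{-1/2}(1+|s/\sqrt m|^3)\big)$. The mass outside this range is negligible by Eq. (8). Comparing the Gaussians of variances $V_I$ and $\tilde V_I$ then gives $\eta_I\le C(m^{-1/2}+|\Delta V_I|/m)$. If $\langle\Delta v\rangle=0$, Eq. (3) gives $\mathbb E(\Delta V_I)^2\le Cm$, and so, for all $m$:
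$$\mathbb E\,\eta_I^2\le C/m. \tag{10}$$

We now couple the first $N$ events given $X$, with $N$ a power of two. Draw the totals $S_{[0,N)}$ and $\tilde S_{[0,N)}$ from a maximal coupling. Then work down through the dyadic blocks. Suppose that $I$ has halves $A$ and $B$, and that $S_I=s$ and $\tilde S_I=\tilde s$. Using fresh randomness, draw $(S_A,\tilde S_A)$ from some coupling of:
$$q(u)=\frac{p_A(u)p_B(s-u)}{p_I(s)}\quad\text{and}\quad\tilde q(u)=\frac{\tilde p_A(u)\tilde p_B(\tilde s-u)}{\tilde p_I(\tilde s)}.$$
Whichever couplings we choose, each sequence has its correct law. Let $D_n=\tilde S_{[0,n)}-S_{[0,n)}$.

**Proposition 3.** *Suppose that $\Delta a$ is null and $\langle\Delta v\rangle=0$. Suppose also that, for every $N$, the couplings can be chosen so that:*
$$\Pr(|D_n|>x,\ D_N=0)\le\omega(x)\quad\text{for all }0\le n<N,$$
*where $\omega(x)\to0$ as $x\to\infty$. Then some retiming has $\Pr(|L_0|>x+C)\le\omega(x)$.*

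**Proof.** Equation (10) gives $\Pr(D_N\ne0)\to0$. Shift the sequence $(G_k,X_k,\tau_k,\tilde\tau_k,D_k)$ by an independent uniform index in $[0,N)$. On any fixed window, the shifted variables are defined with probability tending to one, and they are tight.

Take a subsequential limit as $N\to\infty$. It is stationary, has the required input and output laws, and satisfies $D_{k+1}-D_k=\tilde\xi_k-\xi_k$ and $\Pr(|D_0|>x)\le\omega(x)$. Write $\Delta a(G_k)=b(G_{k+1})-b(G_k)$ and set $L_k=D_k+b(G_k)$. ∎

In the next two proofs, for fixed $n$, we write $I_j$ for the dyadic block of length $2^{j+1}$ that contains $n$. Each endpoint of $I_j$ is $0$, $N$, or the midpoint of a larger such block.

**Theorem 2.** *For two uHSMPs with the same symbol law, the following are equivalent.*

*(i) A retiming exists.*

*(ii) All cycle means agree, and $\langle\tilde v\rangle=\langle v\rangle$.*

*(iii) A retiming exists with $\Pr(|L_0|>x)\le C/x$.*

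**Proof.** Clearly (iii) implies (i).

*(i) implies (ii).* The total durations of the first $m$ events differ by $L_m-L_0$, which is tight. So, after division by $\sqrt m$, their characteristic functions given $X$ differ by $o(1)$ in mean. For the input, that function is:
$$\exp\Big(\frac{i\theta}{\sqrt m}\sum_{k=0}^{m-1}a_{G_k}-\frac{\theta^2}{2m}\sum_{k=0}^{m-1}v_{G_k}+O(m^{-1/2})\Big).$$
Comparing moduli gives $\langle\Delta v\rangle=0$. Comparing phases for every $\theta$ shows that $m^{-1/2}\sum_{k=0}^{m-1}\Delta a(G_k)\to0$ in probability. By Eq. (3) and the martingale central limit theorem, $\Delta a$ is null.

*(ii) implies (iii).* Couple $q$ and $\tilde q$ maximally when $s=\tilde s$, and independently otherwise. Let $\Omega_j$ be the event that $D$ vanishes at both ends of $I_j$ but not at its midpoint. If $D_N=0$ and $D_n\ne0$, some $\Omega_j$ occurs.

The scheme can equivalently be run by drawing the whole input first, and then drawing the output downward from each coupling's conditional kernel. So, for $I=I_j$:
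$$\Pr(\Omega_j\mid X,\xi)\le\Big(1-\frac{\tilde q(S_A)}{q(S_A)}\Big)_+\le2\,\Bigg|1-\sqrt{\frac{\tilde q(S_A)}{q(S_A)}}\Bigg|,$$
where both densities are conditioned on the total $S_I$. Regard them as functions of $(s,u)$. The triangle inequality gives:
$$\big\|\sqrt{p_I}\,(\sqrt q-\sqrt{\tilde q})\big\|_2\le\big\|\sqrt{p_Iq}-\sqrt{\tilde p_I\tilde q}\big\|_2+\eta_I\le\eta_A+\eta_B+\eta_I.$$
By Eq. (10), $\Pr(\Omega_j\mid X,\xi)$ has $L^2$ norm at most $C2^{-j/2}$.

Let $l$ be the left end of $I_j$. On $\Omega_j$ we have $D_n=\tilde S_{[l,n)}-S_{[l,n)}$. The fourth moment of $S_{[l,n)}$ is at most $C4^j$. So, by Cauchy–Schwarz:
$$\Pr\big(\Omega_j,\ |S_{[l,n)}|>x/2\big)\le C2^{-j/2}\min(1,\,2^j/x^2).$$
The construction is symmetric, so the same bound holds for the output. The sum over $j$ is at most $C/x$. Proposition 3 completes the proof. ∎

Theorem 2 lets variance move between hidden states. The next theorem shows that changing a cycle variance forces the error to have infinite mean, so the exponent in (iii) cannot be improved. It also reveals a gap: once a finite mean is attainable, so is an exponential tail.

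**Theorem 3.** *For two uHSMPs with the same symbol law, the following are equivalent.*

*(i) A retiming exists with $\mathbb E|L_0|<\infty$.*

*(ii) All cycle means and all cycle variances agree, and $\langle\tilde\kappa\rangle=\langle\kappa\rangle$.*

*(iii) A retiming exists with $\Pr(|L_0|>x)\le Ce^{-cx}$.*

**Proof.** Again (iii) implies (i).

*(i) implies (ii).* By Theorem 2, $\Delta a(G_k)=b(G_{k+1})-b(G_k)$. So $D_k=L_k-b(G_k)$ is stationary and integrable, with increments $\tilde\xi_k-\xi_k$. Let $w_k=(1-|k|/m)_+$ and $Z=m^{-1/2}\sum_k w_k\xi_k$. Summation by parts gives:
$$\sqrt m\,(\tilde Z-Z)=\frac1m\sum_{k=1}^{m}D_k-\frac1m\sum_{k=1-m}^{0}D_k.$$
Both averages have the same $L^1$ limit, so $\mathbb E|\tilde Z-Z|=o(m^{-1/2})$. On the other hand:
$$\log\mathbb E[e^{iZ}\mid X]=-\frac{1}{2m}\sum_k w_k^2v_{G_k}-\frac{i}{6m^{3/2}}\sum_k w_k^3\kappa_{G_k}+O(1/m).$$
This exponent and its output counterpart have bounded real parts and small imaginary parts. The exponential is bi-Lipschitz on such a region, so:
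$$\mathbb E\Big|\sum_k w_k^2\,\Delta v(G_k)\Big|=o(\sqrt m),\qquad \mathbb E\Big|\sum_k w_k^3\,\Delta\kappa(G_k)\Big|=o(m).$$
In particular, $\langle\Delta v\rangle=\langle\Delta\kappa\rangle=0$.

Apply Eq. (3) to $\Delta v$. The first sum differs by $O(1)$ from $\Sigma=\sum_k w_k^2d_k$. Azuma's inequality gives $\mathbb E\Sigma^4\le Cm^2$. By Hölder's inequality:
$$cm\,\mathbb E d_0^2\le\mathbb E\Sigma^2\le(\mathbb E|\Sigma|)^{2/3}(\mathbb E\Sigma^4)^{1/3}=o(m).$$
Hence $d_0=0$, and $\Delta v$ is null.

*(ii) implies (iii).* At each split, draw a uniform $z\in(0,1)$ and take $S_A$ and $\tilde S_A$ to be the $z$-quantiles of $q$ and $\tilde q$. Consider a block $I=[l,l+2m)$ and put:
$$Y=|S_A|+|S_B|+|\tilde S_A|+|\tilde S_B|+|\Delta K_A|+|\Delta K_B|.$$
We claim that there are $c_1\in(0,1]$ and $m_1\ge2$ such that, whenever $m\ge m_1$ and $Y\le c_1m$:
$$|D_{l+m}|\le\max(|D_l|,|D_{l+2m}|)+C\big(m^{-1/3}+Y^3/m^2\big). \tag{11}$$

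*Step 1: Pass to log-concave densities.* Let $\rho=C_1(Y+\sqrt{m\log m})$ for a large constant $C_1\ge2$. After fixing $C_1$, choose $c_1$ and $m_1$ so that $2\rho\le c_0m$.

Proposition 2 gives $p_A(u),p_B(u)\ge cm^{-1/2}e^{-Cu^2/m}$ for $|u|\le c_0m$. Integrating over intervals of length $\sqrt m$ shows that $p_A(u)p_B(s-u)$ has mass at least $cm^{-1/2}e^{-CY^2/m}$ on each side of $S_A$. By Eq. (8), its mass outside $[-\rho,\rho]$ is at most $Cm^{-1/2}e^{-c\rho^2/m}$. So, for $C_1$ large enough:
$$\int_{|u|>\rho}q(u)\,du\le\frac{\min(z,1-z)}{m}. \tag{12}$$

Let $q_*$ be the density on $[-\rho,\rho]$ proportional to $e^{-\Psi}$, where $\Psi(u)=H_A(u)+H_B(s-u)$. Let $F$ be its distribution function. On this interval $q=q_*(1+O(1/m))$. With Eq. (12), this gives:
$$|F(S_A)-z|\le C\min(z,1-z)/m.$$

The function $y\mapsto q_*(F^{-1}(y))$ is concave, since its derivative is $-\Psi'(F^{-1}(y))$. Its maximum is at least $c/\sqrt m$, since $\Psi''\ge c/m$. Therefore $(F^{-1})'(y)\le C\sqrt m/\min(y,1-y)$, and:
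$$|S_A-F^{-1}(z)|\le C/\sqrt m. \tag{13}$$
The same holds for the output, with the same $\rho$ and $z$.

*Step 2: Compare the two densities.* Let $\delta$ be the largest value of $|\tilde H_A'-H_A'|$ and $|\tilde H_B'-H_B'|$ on $[-2\rho,2\rho]$. Since $\Delta v$ is null, $\Delta V_A$ and $\Delta V_B$ are bounded. Also, $\rho$ is at least $\sqrt m$, $|\Delta K_A|$, and $|\Delta K_B|$. Equation (9) thus gives $\delta\le C\rho^3/m^3$.

Put $h=(\tilde s-s)_++C_2m\delta$, with $C_2$ large. Suppose that $u$ and $u+h$ both lie in $[-\rho,\rho]$. Since $\tilde s-u-h\le s-u$, $H_B'$ is increasing, and $H_A''\ge c/m$:
$$\tilde\Psi'(u+h)\ge H_A'(u+h)-H_B'(\tilde s-u-h)-2\delta\ge\Psi'(u).$$
So $\tilde q_*(u+h)/q_*(u)$ is nonincreasing where both densities are positive. The numerator's support is a left translate of the denominator's. This likelihood-ratio ordering implies $\tilde F^{-1}(z)\le F^{-1}(z)+h$.

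Now $D_{l+m}=D_l+\tilde S_A-S_A$ and $\tilde s-s=D_{l+2m}-D_l$. With Eq. (13), we find:
$$D_{l+m}\le\max(D_l,D_{l+2m})+C\rho^3/m^2+C/\sqrt m.$$
Exchanging input and output, and inserting the definition of $\rho$, proves Eq. (11).

*Step 3: Sum over scales.* Fix $n$ and let $Y_j$ be the value of $Y$ for $I_j$. Since $\langle\Delta\kappa\rangle=0$, Azuma's inequality applies to $\Delta K$ through Eq. (3). With Eq. (8) and a union bound:
$$\Pr(Y_j>y)\le Ce^{-cy^2/2^j},\qquad 0\le y\le2^j. \tag{14}$$
Call $j$ *good* if $2^j\ge m_1$ and $Y_j\le c_12^j$. Let $J$ be the largest index that is not good, and let $\Gamma_j=\sum_{k\in I_j}(|\xi_k|+|\tilde\xi_k|)$. On $\{D_N=0\}$, iterating Eq. (11) down to the endpoints of $I_J$ gives:
$$|D_n|\le C+\Gamma_J+C\sum_{j>J}Y_j^3/4^j.$$
It remains to show that both random terms have exponential tails, uniformly in $n$ and $N$.

By Eq. (14), $\Pr(J=j)\le Ce^{-c2^j}$. For small $\lambda>0$, Cauchy–Schwarz between input and output gives $\mathbb E e^{2\lambda\Gamma_j}\le e^{C\lambda2^j}$. A second application gives:
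$$\mathbb E e^{\lambda\Gamma_J}\le\sum_j\Pr(J=j)^{1/2}e^{C\lambda2^j}\le C$$
once $\lambda$ is small enough.

Next, let $\Theta$ be the maximum of $1$ and the numbers $Y_j^2/2^j-j$ over good $j$. For $x\ge1$, Eq. (14) gives $\Pr(\Theta>x)\le\sum_jCe^{-c(x+j)}\le Ce^{-cx}$. For good $j$:
$$Y_j^3/4^j\le\min\big(2^j,\ (\Theta+j)^{3/2}2^{-j/2}\big).$$
Use the first bound when $2^j\le\Theta$ and the second otherwise. The sum is at most $C\Theta$. Proposition 3 now gives (iii). ∎

Exponential tails are in turn the best possible, unless the cycle times have identical distributions. The argument is in the spirit of Bártfai's [5].

**Theorem 4.** *If a retiming has $\mathbb E e^{\lambda|L_0|}<\infty$ for every $\lambda>0$, then $\tilde\phi_\gamma=\phi_\gamma$ for every cycle. Conversely, this equality gives such a retiming when all dwell times have exponential moments of every order.*

**Proof.** Let $E_r$ be the event that $G_0,\ldots,G_N$ makes exactly $r$ turns around $\gamma$. Its probability is a constant times $p^r$, for some $p>0$. For $\lambda>0$ and $y>1$, Eq. (2) and Hölder's inequality give:
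$$\Pr(E_r)\tilde M_\gamma(-\lambda)^r=\mathbb E\big[e^{-\lambda(t_N+L_N-L_0)};E_r\big]\le C_{\lambda,y}\big(\Pr(E_r)M_\gamma(-y\lambda)^r\big)^{1/y}.$$
Take $r$th roots, let $r\to\infty$, and then let $y\downarrow1$. This gives $\tilde M_\gamma(-\lambda)\le M_\gamma(-\lambda)$, and symmetry gives equality. The converse follows from Proposition 1. ∎

## V. Informational Consequences

A small example separates the regimes. Take three symbols, each followed by either of the other two with equal probability, and let the state be the last symbol. Sums around the three cycles of length two determine any function of the state. So two models on this graph can be retimed into one another exactly when they share each mean and the sum of the variances. A finite mean error is possible exactly when they also share each variance and the sum of the third cumulants. Under Eq. (5), a causal delay with finite mean connects them only if they are identical.

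Causality restricts retiming even when the mean delay is infinite.

**Proposition 4.** *Every causal retiming between uHSMPs preserves all cycle means and cycle variances. It cannot decrease the third cumulant of any cycle time.*

**Proof.** By Theorem 2, the cycle means agree and $\langle\Delta v\rangle=0$. Expanding $\log\tilde M_\gamma\ge\log M_\gamma$ from Theorem 1(a) shows that $\Delta v$ has a nonnegative sum around every cycle. The stationary flow on the transitions is a strictly positive circulation. It is therefore a positive combination of cycles, which can be chosen to include any given cycle. So each of these sums is zero. The next term of the expansion gives the last claim. ∎

Finally, we return to the entropy rate. The expression in Ref. [3] is, in our notation:
$$h_\mu=\frac{1}{\langle a\rangle}\Big\langle-\int\phi_g\log\phi_g\,d\tau\Big\rangle.$$
Random symbol choices contribute a further term, their entropy per unit time, which no retiming changes.

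Even a bounded causal delay can alter $h_\mu$. Let $u$ be the uniform density on $[0,1]$, and take two alternating states, each with density $u*u$. By Proposition 1, these densities can be replaced by $u$ and $u*u*u$. The entropy rate falls from $1/2$ nat per unit time to less than $0.37$, by the Gaussian upper bound on entropy. Acausal errors can do much more.

**Proposition 5.** *Every uHSMP can be retimed, with exponentially tailed errors, into uHSMPs with arbitrarily negative entropy rate. Unless its symbol sequence is periodic, their minimal unifilar models can also have arbitrarily many hidden states.*

**Proof.** Split $(0,\infty)$ into four intervals of positive probability under $\phi_g$. By Carathéodory's theorem, the mass in each interval can be replaced by finitely many atoms in that interval, preserving moments zero through three.

Spread each atom uniformly over an interval of small width $\zeta$. This changes those moments by $O(\zeta)$. Restore them by adjusting four of the weights. The linear system is close to an invertible Vandermonde system, so the weights stay positive. The new density is bounded, is compactly supported on a set of measure $O(\zeta)$, and has entropy at most $\log(C\zeta)$. Theorem 3 supplies the retiming, and $\zeta\to0$ proves the first claim.

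For the second, enlarge the state to $(G_{n-k},X_{n-k},\ldots,X_{n-1})$. Choose the widths so that all enlarged states have different densities. The law of $\tilde\tau_n$ given the past symbols then takes as many values as there are enlarged states, so every unifilar model needs at least that many states. For a nonperiodic symbol sequence, this number grows without bound with $k$. ∎

## VI. Conclusion

Theorems 1–4 say which features of a fitted uHSMP can be attributed to a uHSMP source when the timing errors are unknown. Cycle means always can. Cycle variances can if the errors are causal or have finite mean. Entire cycle-time distributions can if the errors are causal with finite mean and the source satisfies Eq. (5). By contrast, Proposition 5 shows that exponential tails alone protect neither the entropy rate nor the size of the $\epsilon$-machine.

Two questions about causal retiming remain. We do not know whether Theorem 1(b) can fail when the mean delay is infinite, where we have proved only Theorem 1(a) and Proposition 4. And our causal converse covers only bounded dwell times. For unbounded ones, the errors constructed in Proposition 1 need not be bounded below, so equality of cycle-time distributions may not suffice.
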